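# A SHORT PROOF OF THE RATE OF CONVERGENCE IN SPARSE PRECISION MATRIX ESTIMATION

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Lam and Fan (2009) that the penalized Gaussian likelihood, with a possibly nonconvex penalty, has a local minimizer within $O_P(r_n)$ of the true precision matrix in Frobenius norm. Here $r_n^2=(p_n+s_n)\log p_n/n\to0$, where $p_n$ is the dimension and $s_n$ counts the nonzero off-diagonal entries. The assumptions are theirs: sub-Gaussian coordinates, eigenvalues bounded away from zero and infinity, a regular penalty with small bias, nonzero entries that dominate the tuning parameter $\lambda$, and $r_n=O(\lambda)$. For the $L_1$-penalty, the last assumption may be replaced by $\lambda^2\ge K\log p_n/n$ with $K$ large, and an example shows that $K$ cannot be arbitrary. The proof bounds the error, for every sample, in terms of the soft-thresholded noise, and then takes one expectation. It also allows the smaller tuning parameter, and removes the logarithm from the rate, for the SCAD and hard-thresholding penalties.

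**1. Introduction.** The zeros of a precision matrix describe conditional independence in a Gaussian model [Dempster (1972)], and penalized likelihood is a standard way to exploit them. Let $\mathbf y_1,\dots,\mathbf y_n$ be i.i.d. vectors of dimension $p_n\ge2$, with mean zero and covariance matrix $\boldsymbol\Sigma_0=\boldsymbol\Omega_0^{-1}$. Put $\mathbf S=n^{-1}\sum_i\mathbf y_i\mathbf y_i^T$. The criterion, defined on symmetric positive definite matrices, is

$$q_1(\boldsymbol\Omega)=\ell(\boldsymbol\Omega)+\sum_{i\ne j}p_\lambda(|\omega_{ij}|),\qquad \ell(\boldsymbol\Omega)=\operatorname{tr}(\mathbf S\boldsymbol\Omega)-\log|\boldsymbol\Omega|,\tag{1.1}$$

with $\lambda=\lambda_n>0$. Common choices are the $L_1$-penalty $p_\lambda(t)=\lambda t$, the hard-thresholding penalty $\lambda^2-(\lambda-t)_+^2$, and the SCAD penalty of Fan and Li (2001), whose derivative is $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ with $a>2$.

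Rothman et al. (2008) obtained the rate $r_n$ for the $L_1$-penalty; later treatments of this case include Janková and van de Geer (2018) and Rigollet and Hütter (2023). Theorem 1 of Lam and Fan (2009) extends the rate to general penalties. Its proof shows that $q_1$ exceeds $q_1(\boldsymbol\Omega_0)$ on a sphere whose radius is a large multiple of $r_n$. It expands the log-determinant with a Kronecker-product remainder, controls the largest entry of $\mathbf S-\boldsymbol\Sigma_0$ by a large deviation theorem, and compares the orders of the resulting terms. Das, Banerjee and Bhuyan (2026) follow the same plan for correlation matrices and general losses.

Other approaches to nonconvex penalties give different theorems. Loh and Wainwright (2015) bound all stationary points, under a side constraint and a limit on the concavity of the penalty. Their bound has order $\lambda(p_n+s_n)^{1/2}$, which is larger than $r_n$ when $r_n=O(\lambda)$ and $p_n\to\infty$. Sun et al. (2017) reach a rate without the logarithm by analyzing a sequence of convex programs.

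Our proof rests on one inequality, valid for every sample. If $\hat{\boldsymbol\Omega}$ minimizes $q_1$ over a suitable ball about $\boldsymbol\Omega_0$, then

$$\|\hat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_F\le\|\mathbf G\|_F/c.\tag{1.2}$$

The entries of $\mathbf G$ are the absolute errors of $\mathbf S$, increased by the bias of the penalty at the penalized nonzero positions and soft-thresholded at the zero positions. The expectation of $\|\mathbf G\|_F^2$ is a sum of scalar expectations, and Markov's inequality finishes the proof. The penalty is never required to dominate the noise at all positions at once. Consequently there is no maximal inequality, no conditioning on a good event, and no sphere radius to be tuned against the other terms. The log-determinant is handled through its eigenvalues, and no statistical result is quoted.

The ingredients have precedents. Comparing the criterion at the estimate and at the truth is standard, and the eigenvalue formula for the Gaussian entropy loss is classical. Comparing a penalty with a quadratic goes back to the threshold levels of Antoniadis and Fan (2001), and is used by Zhang and Zhang (2012) and Loh and Wainwright (2015). Error bounds in terms of soft-thresholded noise occur in denoising [Donoho and Johnstone (1994), Oymak and Hassibi (2016)] and in concave penalized regression [Feng and Zhang (2019)]. Our contribution is to combine these devices so that the whole theorem reduces to scalar inequalities.

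The main proof consists of Lemmas 1 and 2 and the argument that directly follows them in Section 4. The rest of the paper treats sparsistency, the reading of the original conditions, and two other parametrizations.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $x_+=\max(x,0)$, and $\mathbf Z=(z_{ij})=\mathbf S-\boldsymbol\Sigma_0$. Constants do not depend on $n$. Existence of a local minimizer is always meant with probability tending to one.

**2. Estimation of sparse precision matrix.**

2.1. *Technical conditions.* Throughout, $p_\lambda$ is continuous and nonnegative with $p_\lambda(0)=0$, and $\sup_{n,j}E\exp(hy_{1j}^2)<\infty$ for some $h>0$. Let $S_1$ be the set of positions where $\boldsymbol\Omega_0=(\omega^0_{ij})$ is nonzero, and put

$$s_n=|S_1|-p_n,\qquad r_n^2=(p_n+s_n)\log p_n/n,\qquad m_n=\min_{(i,j)\in S_1}|\omega_{ij}^0|.$$

Let $a_n$ and $b_n$ be the maxima of $|p'_\lambda(|\omega^0_{ij}|)|$ and $|p''_\lambda(|\omega^0_{ij}|)|$ over the off-diagonal positions in $S_1$, with $a_n=b_n=0$ if there are none. The conditions of Lam and Fan (2009) are as follows.

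(A) The eigenvalues of $\boldsymbol\Sigma_0$ lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$.

(B) $a_n^2=O[\{1+p_n/(s_n+1)\}\log p_n/n]$, $b_n\to0$ and $m_n/\lambda\to\infty$.

(C) $p_\lambda(t)/(\lambda t)\to k$ as $t\downarrow0$, for a constant $k>0$.

(D) For some constants $C_1,C_2>0$, the function $p_\lambda''$ is $C_2$-Lipschitz on $(C_1\lambda,\infty)$.

The bound on $a_n$ is the one used in their (2.3) and (B2); a brace is misplaced in their printed (B). Since $m_n\le1/\tau_1$, conditions (A) and (B) give

$$\lambda\to0,\qquad s_na_n^2=O(r_n^2).\tag{2.1}$$

Lam and Fan apply (C) uniformly in $n$. For the rate and for sparsistency, respectively, this amounts to the following conditions, with a constant $k_1>0$.

(C′) $p_\lambda(t)\ge k_1\lambda t$ for $0\le t\le k_1\lambda$.

(C″) $p'_\lambda(t)\ge k_1\lambda$ for $0<t\le k_1\lambda$.

Das, Banerjee and Bhuyan (2026) make the first reading explicit. We adopt it too, and show in Theorem 3 that the pointwise condition (C) also suffices. The three penalties named in Section 1 satisfy (C), (C′), (C″) and (D), with $k_1=1/2$.

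2.2. *Properties of sparse precision matrix estimation.*

THEOREM 1 (Rate of convergence). *Assume* (A), (B), (C′), (D) *and* $r_n\to0$. *Suppose that either*

(i) $r_n=O(\lambda)$, *or*

(ii) $p_\lambda(t)\le k_2\lambda t$ *for all* $t\ge0$ *and some constant* $k_2$, *and* $\lambda^2\ge K\log p_n/n$ *for a sufficiently large constant* $K$.

*Then* $q_1$ *has a local minimizer* $\hat{\boldsymbol\Omega}$ *with*

$$\|\hat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_F^2=O_P\{(p_n+s_n)/n+s_na_n^2\}=O_P(r_n^2).\tag{2.2}$$

Lam and Fan assume that $(p_n+s_n)(\log p_n)^\nu/n$ is bounded for some $\nu>1$. This implies $r_n\to0$, as is seen along subsequences on which $p_n$ is bounded or tends to infinity. Case (i) is therefore their general statement. It allows any constant in $r_n=O(\lambda)$, whereas their proof uses $r_n=o(\lambda)$ at one step.

Case (ii) contains their statement for the $L_1$-penalty, where strict convexity makes $\hat{\boldsymbol\Omega}$ the global minimizer. They write its condition as $\log p_n/n=O(\lambda^2)$, but choose $\lambda$ large enough in the proof. Example 1 shows that this is necessary. Case (ii) also covers SCAD and hard thresholding. For these two penalties $a_n=0$ eventually, so the squared error is $O_P\{(p_n+s_n)/n\}$.

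THEOREM 2 (Sparsistency). (a) *Assume* (A), (C″), $\lambda\to0$ *and* $n\lambda^2\to\infty$. *There are constants* $K',\varepsilon>0$ *with the following property. If* $\lambda^2\ge K'\log p_n/n$, *then with probability tending to one, every local minimizer of* $q_1$ *with* $\|\hat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|\le\varepsilon\lambda$ *vanishes outside* $S_1$.

(b) *For the SCAD or hard-thresholding penalty, assume* (A), (B), $p_n\to\infty$ *and* $r_n=O(\lambda)$. *Then any local minimizer with* $\|\hat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_F=O_P(r_n)$ *vanishes outside* $S_1$ *with probability tending to one.*

Part (a) is Theorem 2 of Lam and Fan with its constants made precise, and the argument for it is essentially theirs. Their statement asks only that $\|\hat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|^2=O_P(\eta_n)$ and $\log p_n/n+\eta_n=O(\lambda^2)$. With arbitrary constants, that statement holds in the setting of part (b), but fails for the $L_1$-penalty by Example 2.

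2.3. *On the reading of the conditions.* The uniformity in (C′) can be dropped at the cost of one extra argument.

THEOREM 3. *Theorem 1 remains true with* (C) *in place of* (C′).

The restrictions on the constants $K$ and $\varepsilon$ cannot be dropped. In both examples below, the data are Gaussian and the penalty is $L_1$. The matrix $\hat{\boldsymbol\Sigma}=\hat{\boldsymbol\Omega}^{-1}$ then satisfies the optimality conditions

$$\hat\sigma_{ii}=\mathbf S_{ii},\qquad|\hat\sigma_{ij}-\mathbf S_{ij}|\le\lambda,\qquad\hat\sigma_{ij}-\mathbf S_{ij}=\lambda\operatorname{sgn}(\hat\omega_{ij})\ \text{ if }i\neq j,\ \hat\omega_{ij}\ne0.\tag{2.3}$$

EXAMPLE 1. Let $\boldsymbol\Sigma_0=\mathbf I$ and $\lambda^2=\log p_n/(4n)$. In a fixed dimension $p$, the variables $n^{1/2}z_{ij}$, $i<j$, converge in law to independent standard normal variables. Each limit exceeds $(\log p)^{1/2}$ in modulus with probability $p^{-1/2+o(1)}$. So if $p_n\to\infty$ slowly enough, then with probability tending to one at least $p_n^{5/4}$ entries satisfy $|z_{ij}|\ge2\lambda$. By (2.3),

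$$\|\hat{\boldsymbol\Sigma}-\mathbf I\|_F^2\ge p_n^{5/4}\lambda^2=p_n^{1/4}r_n^2/4.$$

This excludes $\|\hat{\boldsymbol\Omega}-\mathbf I\|_F=O_P(r_n)$, which would give the same rate for $\hat{\boldsymbol\Sigma}$.

EXAMPLE 2. Let $\boldsymbol\Sigma_0$ be the identity except for the leading block

$$\begin{pmatrix}2&1&1\\1&1&1\\1&1&2\end{pmatrix}=\begin{pmatrix}1&-1&0\\-1&3&-1\\0&-1&1\end{pmatrix}^{-1}.$$

Let $p_n\to\infty$ slowly and take $\lambda=r_n$. Theorem 1 applies, so $\eta_n=\lambda^2$ is admissible and $\hat\omega_{12},\hat\omega_{23}<0$ with probability tending to one. In the block, $z_{ij}=o_P(\lambda)$. Hence (2.3) shows that $\hat\sigma_{22}=1+o_P(\lambda)$, and that $\hat\sigma_{12}$ and $\hat\sigma_{23}$ are both $1-\lambda+o_P(\lambda)$. If $\hat\omega_{13}=0$, then

$$\hat\sigma_{13}=\hat\sigma_{12}\hat\sigma_{23}/\hat\sigma_{22}=1-2\lambda+o_P(\lambda),$$

contrary to (2.3). Thus $P(\hat\omega_{13}=0)\to0$. This kind of failure was found by Meinshausen (2008); see also Ravikumar et al. (2011).

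**3. Extension to sparse covariance matrix and Cholesky factor.** Lam and Fan also consider

$$q_2(\boldsymbol\Sigma)=\ell(\boldsymbol\Sigma^{-1})+\sum_{i\ne j}p_\lambda(|\sigma_{ij}|),\qquad q_3(\mathbf T,\mathbf D)=\ell(\mathbf T^T\mathbf D^{-1}\mathbf T)+2\sum_{i>j}p_\lambda(|t_{ij}|).$$

Here $\mathbf T$ is unit lower triangular, $\mathbf D$ is diagonal and positive, and $\mathbf T_0\boldsymbol\Sigma_0\mathbf T_0^T=\mathbf D_0$. Define $S_1,s_n,r_n,m_n,a_n,b_n$ from $\boldsymbol\Sigma_0$ for $q_2$, and from $\mathbf T_0$ for $q_3$.

THEOREM 4. *Let the data be Gaussian. With suitable constants* $K,K',\varepsilon$, *the following hold.*

(a) *Under the conditions of Theorem 1,* $q_2$ *and* $q_3$ *have local minimizers for which* $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|_F^2$ *and* $\|\hat{\mathbf T}-\mathbf T_0\|_F^2+\|\hat{\mathbf D}-\mathbf D_0\|_F^2$, *respectively, are of the order in* (2.2).

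(b) *If* $p_n/n\to0$, *Theorem 2*(a) *holds for* $\hat{\boldsymbol\Sigma}$ *and for* $\hat{\mathbf T}$, *with the error measured by* $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|$ *and by* $\|\hat{\mathbf T}-\mathbf T_0\|+\|\hat{\mathbf D}-\mathbf D_0\|$, *respectively.*

We do not treat separate rates for $\hat{\mathbf T}$ and $\hat{\mathbf D}$, or the estimators based on the sample correlation matrix.

**4. Proofs.** The first lemma bounds the loss from below by a sum over entries. The second bounds the contribution of one entry. Put $c=\tau_1^2/6$.

LEMMA 1. *Assume* (A). *If* $\Delta=(\delta_{ij})$ *is symmetric and* $\|\Delta\|_F\le1/(2\tau_2)$, *then* $\boldsymbol\Omega_0+\Delta$ *is positive definite and*

$$\ell(\boldsymbol\Omega_0+\Delta)-\ell(\boldsymbol\Omega_0)\ge\sum_{i,j}(z_{ij}\delta_{ij}+2c\delta_{ij}^2).\tag{4.1}$$

PROOF. The eigenvalues $x_i$ of $\mathbf X=\boldsymbol\Sigma_0^{1/2}\Delta\boldsymbol\Sigma_0^{1/2}$ lie in $[-1/2,1/2]$. So $\boldsymbol\Omega_0+\Delta=\boldsymbol\Omega_0^{1/2}(\mathbf I+\mathbf X)\boldsymbol\Omega_0^{1/2}$ is positive definite, and the left side of (4.1) equals

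$$\operatorname{tr}(\mathbf Z\Delta)+\sum_i\{x_i-\log(1+x_i)\}.$$

On that interval, $x-\log(1+x)=\int_0^xu(1+u)^{-1}du\ge x^2/3$. Finally, $\sum_ix_i^2=\|\mathbf X\|_F^2\ge\tau_1^2\|\Delta\|_F^2$, as is seen in an eigenbasis of $\boldsymbol\Sigma_0$. □

LEMMA 2. *Let* $z$ *be the mean of* $n$ *independent copies of a centered variable* $\xi$ *with* $Ee^{h|\xi|}\le H$. *There are* $M,\gamma>0$, *depending only on* $h$ *and* $H$, *such that*

$$E(|z|-x)_+^2\le Mn^{-1}e^{-\gamma nx^2}\qquad\text{for }0\le x\le h/2-n^{-1/2}.\tag{4.2}$$

PROOF. Choose $B=B(h,H)\ge1$ with $E\xi^2e^{h|\xi|/2}\le B$. From $e^w\le1+w+w^2e^{|w|}$ we get $Ee^{u\xi}\le e^{Bu^2}$ for $|u|\le h/2$. Since $w_+^2\le e^w$, it follows that for $0<v\le nh/2$,

$$E(|z|-x)_+^2\le v^{-2}Ee^{v(|z|-x)}\le2v^{-2}\exp(Bv^2/n-vx).$$

Take $v=n^{1/2}+nx/(2B)$. Then $v^2\ge n$, and the exponent equals $B-nx^2/(4B)$. □

The lemma applies to every $z_{ij}$ with the same constants, by the Cauchy–Schwarz inequality and the bound $|y_{1i}y_{1j}-\sigma^0_{ij}|\le(y_{1i}^2+y_{1j}^2)/2+\tau_2$.

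PROOF OF THEOREM 1. Let $\rho_0=\min\{1/(2\tau_2),c/C_2\}$. Take $\rho=\min(\rho_0,m_n/2)$ in case (i), and $\rho=\rho_0$ in case (ii). In both cases $r_n+\lambda=o(\rho)$. Let $n$ be large.

We first bound the penalty at a single entry. With $\kappa=k_1\min(1,c)$,

$$p_\lambda(|t|)\ge\kappa\lambda|t|-ct^2\qquad\text{for all }t.\tag{4.3}$$

This follows from (C′) if $|t|\le k_1\lambda$, and otherwise the right side is negative. At an off-diagonal position in $S_1$, with $w=|\omega_{ij}^0|$,

$$p_\lambda(|\omega_{ij}^0+t|)-p_\lambda(w)\ge-a_n|t|-ct^2\qquad\text{for }|t|\le\rho.\tag{4.4}$$

For $|t|\le w/2$ this is Taylor's formula: the segment involved lies above $C_1\lambda$, so $|p''_\lambda|\le b_n+C_2\rho\le2c$ on it. Values $|t|>w/2$ occur only in case (ii), and then $p_\lambda(w)\le k_2\lambda w\le4k_2(\lambda/m_n)t^2\le ct^2$.

Define $\mathbf G=(g_{ij})$ by

$$g_{ij}=\begin{cases}|z_{ij}|+a_n\mathbf 1_{\{i\ne j\}},&(i,j)\in S_1,\\(|z_{ij}|-\kappa\lambda)_+,&(i,j)\notin S_1.\end{cases}$$

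Let $\hat{\boldsymbol\Omega}=\boldsymbol\Omega_0+\Delta$ minimize $q_1$ over the compact ball $\|\Delta\|_F\le\rho$. Adding (4.1), (4.3) and (4.4) gives

$$0\ge q_1(\hat{\boldsymbol\Omega})-q_1(\boldsymbol\Omega_0)\ge\sum_{i,j}(c\delta_{ij}^2-g_{ij}|\delta_{ij}|)\ge c\|\Delta\|_F^2-\|\mathbf G\|_F\|\Delta\|_F.\tag{4.5}$$

This proves (1.2). By Lemma 2 at $x=0$ and at $x=\kappa\lambda$,

$$E\|\mathbf G\|_F^2\le\frac{2M(p_n+s_n)}n+2s_na_n^2+\frac{Mp_n}{n}\,p_ne^{-\gamma\kappa^2n\lambda^2}.\tag{4.6}$$

The factor $p_ne^{-\gamma\kappa^2n\lambda^2}$ is bounded in case (i), where $n\lambda^2$ is at least a constant multiple of $p_n$. It is at most one in case (ii), provided that $K\ge1/(\gamma\kappa^2)$. Markov's inequality and (2.1) now give (2.2). Since $r_n=o(\rho)$, with probability tending to one $\hat{\boldsymbol\Omega}$ is interior to the ball, and so is a local minimizer of $q_1$. □

The next two proofs use the gradient $\nabla\ell(\boldsymbol\Omega)=\mathbf S-\boldsymbol\Omega^{-1}$. Within operator distance $1/(2\tau_2)$ of $\boldsymbol\Omega_0$, inverses have norm at most $2\tau_2$. In that region, with $L=4\tau_2^2$,

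$$\|\nabla\ell(\boldsymbol\Omega)-\nabla\ell(\tilde{\boldsymbol\Omega})\|=\|\boldsymbol\Omega^{-1}(\boldsymbol\Omega-\tilde{\boldsymbol\Omega})\tilde{\boldsymbol\Omega}^{-1}\|\le L\|\boldsymbol\Omega-\tilde{\boldsymbol\Omega}\|.\tag{4.7}$$

PROOF OF THEOREM 2. (a) Take $\varepsilon=k_1/(2+2L)$, and suppose that $\hat\omega_{ij}\ne0$ at a position outside $S_1$. Then $|\hat\omega_{ij}|<k_1\lambda$, so the score equation and (4.7) give, for large $n$,

$$k_1\lambda\le p'_\lambda(|\hat\omega_{ij}|)=|\nabla\ell(\hat{\boldsymbol\Omega})_{ij}|\le|z_{ij}|+k_1\lambda/2.$$

Hence $\sum_{i,j}(|z_{ij}|-x)_+^2\ge x^2$, where $x=k_1\lambda/4$. By Lemma 2, this event has probability at most $Mp_n^2e^{-\gamma nx^2}/(nx^2)$. The bound tends to zero if $K'=32/(\gamma k_1^2)$.

(b) Put $\Delta=\hat{\boldsymbol\Omega}-\boldsymbol\Omega_0$, so that $\|\Delta\|_F=o_P(m_n)$. With probability tending to one, Lemma 1 applies and the entries of $\hat{\boldsymbol\Omega}$ in $S_1$ lie where the penalty is constant. The gradient $\nabla\ell(\hat{\boldsymbol\Omega})$ then vanishes on $S_1$. By convexity of $\ell$ and the score equations,

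$$\ell(\hat{\boldsymbol\Omega})-\ell(\boldsymbol\Omega_0)\le\operatorname{tr}\{\nabla\ell(\hat{\boldsymbol\Omega})\Delta\}=-\sum_{(i,j)\notin S_1}|\delta_{ij}|\,p'_\lambda(|\delta_{ij}|),$$

where terms with $\delta_{ij}=0$ are zero. The function $tp'_\lambda(t)$ is nonnegative and satisfies (C′), so (4.3) holds for it. Together with Lemma 1 this gives (1.2), with $a_n=0$. By (4.6),

$$\|\Delta\|_F^2=O_P\{(p_n+s_n)/n\}=o_P(\lambda^2).$$

Since $n\lambda^2/\log p_n\to\infty$, part (a) applies. □

PROOF OF THEOREM 3. Condition (C′) was used only for (4.3). Set

$$\kappa=\frac{k}{2(1+L/c)},\qquad\mu=\max_{t\ge0}\{\kappa\lambda t-ct^2-p_\lambda(t)\}.$$

If $\mu=0$, then (4.3) holds and nothing changes. Otherwise the maximum is attained at some $t_*\in(0,\kappa\lambda/c]$, and $p_\lambda(t_*)+\mu\le\kappa\lambda t_*$.

Let $\tilde q$ be $q_1$ plus a charge $\mu$ for each nonzero entry outside $S_1$. It is lower semicontinuous, so it has a minimizer $\hat{\boldsymbol\Omega}$ in the ball of radius $\rho$. The charged penalty satisfies (4.3), so (4.5) holds for $\tilde q$, and $\hat{\boldsymbol\Omega}$ has the rate (2.2). With probability tending to one, its distance from the boundary of the ball exceeds $2t_*$. We show that it is then a local minimizer of $q_1$.

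Let $N$ be the set of positions outside $S_1$ where $\hat{\boldsymbol\Omega}$ vanishes. For $(i,j)\in N$, moving $\omega_{ij}=\omega_{ji}$ to $\pm t_*$ cannot decrease $\tilde q$. Choosing the sign opposite to that of the gradient and using (4.7), we obtain

$$0\le-2t_*|\nabla\ell(\hat{\boldsymbol\Omega})_{ij}|+2Lt_*^2+2\kappa\lambda t_*.$$

Thus $|\nabla\ell(\hat{\boldsymbol\Omega})_{ij}|\le k\lambda/2$ on $N$.

Now take $\boldsymbol\Omega$ close enough to $\hat{\boldsymbol\Omega}$, and form $\boldsymbol\Omega'$ by setting its entries in $N$ to zero. By continuity of the gradient, this raises $\ell$ by at most $\frac34k\lambda\sum_N|\omega_{ij}|$. By (C), it lowers the penalty by at least that amount. Moreover, $\boldsymbol\Omega'$ and $\hat{\boldsymbol\Omega}$ have the same nonzero positions outside $S_1$, so they carry the same charge. Therefore $q_1(\boldsymbol\Omega)\ge q_1(\boldsymbol\Omega')\ge q_1(\hat{\boldsymbol\Omega})$. □

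PROOF OF THEOREM 4. For Gaussian data,

$$E\|\mathbf Z\|\le C\|\boldsymbol\Sigma_0\|\{(p_n/n)^{1/2}+p_n/n\}$$

with an absolute constant $C$ [Vershynin (2018), Theorem 4.7.1]. We may therefore assume that $\|\mathbf Z\|$ is below any fixed positive constant.

(a) It suffices to establish (4.1) in the new parameters, on a ball of fixed radius. The constant $c>0$ may be smaller, and the linear coefficients need only satisfy Lemma 2. The proof of Theorem 1 then applies as written, with penalty $2p_\lambda$ for $q_3$.

For $q_2$, let $\boldsymbol\Sigma=\boldsymbol\Sigma_0+\Delta$ and $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. Then

$$\boldsymbol\Omega-\boldsymbol\Omega_0=-\boldsymbol\Omega_0\Delta\boldsymbol\Omega=-\boldsymbol\Omega_0\Delta\boldsymbol\Omega_0+\boldsymbol\Omega_0\Delta\boldsymbol\Omega\Delta\boldsymbol\Omega_0.$$

On a small ball, the first equality shows that $\|\boldsymbol\Omega-\boldsymbol\Omega_0\|_F$ and $\|\Delta\|_F$ agree up to constant factors. Lemma 1 and the second equality give, for some constants $c',C'>0$,

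$$\ell(\boldsymbol\Omega)-\ell(\boldsymbol\Omega_0)\ge-\operatorname{tr}(\boldsymbol\Omega_0\mathbf Z\boldsymbol\Omega_0\Delta)+(c'-C'\|\mathbf Z\|)\|\Delta\|_F^2.$$

For $q_3$, let $\mathbf U=\mathbf T-\mathbf T_0$, $\mathbf V=\mathbf D^{-1}-\mathbf D_0^{-1}$ and $\Delta=\mathbf U+\mathbf V$. The diagonal entries of $\mathbf D_0$ are residual variances and lie in $[\tau_1,\tau_2]$. Hence $\|\mathbf T_0\|^2\le\tau_2/\tau_1$, and on a small ball $\|\mathbf V\|_F$ and $\|\mathbf D-\mathbf D_0\|_F$ agree up to constant factors. The loss equals

$$\{\operatorname{tr}(\mathbf D^{-1}\mathbf T_0\mathbf S\mathbf T_0^T)+\log|\mathbf D|\}+2\operatorname{tr}(\mathbf D^{-1}\mathbf U\mathbf S\mathbf T_0^T)+\operatorname{tr}(\mathbf D^{-1}\mathbf U\mathbf S\mathbf U^T).$$

Apply Lemma 1 to the first term, with $\mathbf T_0\mathbf S\mathbf T_0^T$ and $\mathbf D_0$ in place of $\mathbf S$ and $\boldsymbol\Sigma_0$. In the second term, $\mathbf S$ may be replaced by $\mathbf Z$, because $\mathbf U\boldsymbol\Sigma_0\mathbf T_0^T=\mathbf U\mathbf T_0^{-1}\mathbf D_0$ has zero diagonal. The third term is at least $(\tau_1-\|\mathbf Z\|)\|\mathbf U\|_F^2/(2\tau_2)$. The loss thus exceeds $\ell(\boldsymbol\Omega_0)$ by at least

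$$\operatorname{tr}(\mathbf T_0\mathbf Z\mathbf T_0^T\mathbf V)+2\operatorname{tr}(\mathbf D_0^{-1}\mathbf T_0\mathbf Z\mathbf U^T)+(c'-C'\|\mathbf Z\|)\|\Delta\|_F^2.$$

In both problems, each linear coefficient is a centered mean of i.i.d. products of two Gaussian variables with bounded variances. Lemma 2 therefore applies with common constants.

(b) The gradients of the loss in $\boldsymbol\Sigma$ and in $\mathbf T$ are $\boldsymbol\Sigma^{-1}(\boldsymbol\Sigma-\mathbf S)\boldsymbol\Sigma^{-1}$ and $2\mathbf D^{-1}\mathbf T\mathbf S$. Since $\|\mathbf S\|$ is bounded, both are Lipschitz in operator norm near the true parameters. At the true parameters, their penalized entries are the linear coefficients found in (a). These are the only facts about the loss used in the proof of Theorem 2(a). □
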